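# EXCHANGE SEQUENCES FOR DEGREE BOUNDED MATROID BASES

Claude

*Autonomous unpublished manuscript*

We consider the BOUNDED DEGREE BASIS RECONFIGURATION problem. The input is a matroid with costs, a hypergraph of maximum degree $\Delta$ on its ground set with integer lower and upper bounds, and two bases $B$ and $B'$ that satisfy the bounds. The task is to turn $B$ into $B'$ by exchanging one element at a time, never exceeding the larger of their costs. Some violation of the degree bounds is unavoidable, but we show that it need only depend on $\Delta$. Violation $2\Delta-1$ suffices, and $\Delta$ suffices if there are only upper bounds or only lower bounds. These sequences can be found in polynomial time for each fixed $\Delta$. For arbitrary $\Delta$ and $0<\varepsilon\le1$, a polynomial time algorithm finds a sequence of at most $|B\setminus B'|^{1+\varepsilon}$ exchanges with violation at most $\lceil72\Delta/\varepsilon\rceil$. Finally, when the length of the sequence is unrestricted, the optimal worst-case violation is $\Theta(\sqrt\Delta)$. The results apply to bounded degree spanning trees and their unions, to crossing spanning trees, and to bases of sparse matrices.

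## 1. Introduction

Any two bases of a matroid are joined by a sequence of single exchanges, and the sequence can be chosen so that its most expensive member is one of its ends [13]. Degree constraints destroy this property. Bousquet et al. [8] showed that it is PSPACE-complete to decide whether two spanning trees of maximum degree at most $k$ are joined through such trees, for every $k\ge3$.

For the problem of finding a single basis, the usual remedy is to allow a small additive violation. Extending work of Singh and Lau [15], Király, Lau and Singh [14] showed that a basis of cost at most the constrained optimum can be found with violation $2\Delta-1$, where $\Delta$ is the maximum degree of the hypergraph of constraints. For one-sided bounds their violation is $\Delta-1$. We ask whether a violation depending only on $\Delta$ also restores the exchange property. We show that it does, and we determine the order of the violation needed.

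### 1.1. Bounded Degree Basis Reconfiguration

Let $M$ be a matroid on $V$ with a cost function $c:V\to\mathbb R$. Let $H=(V,E)$ be a hypergraph of maximum degree at most $\Delta$, where $\Delta\ge1$, with integer bounds $f(e)\le g(e)$ for $e\in E$. A basis $A$ has *violation at most $\lambda$* if
$$f(e)-\lambda\le|A\cap e|\le g(e)+\lambda\qquad\text{for every }e\in E.$$
Throughout the paper, $B$ and $B'$ are distinct bases that satisfy all the bounds, and
$$r=|B\setminus B'|,\qquad\gamma=\max\{c(B),c(B')\}.$$
A *$\lambda$-sequence* is a sequence of bases $B=B_0,B_1,\dots,B_k=B'$ with $|B_i\setminus B_{i-1}|=1$, in which every basis has violation at most $\lambda$ and cost at most $\gamma$. Its *length* is $k$. In algorithmic statements $c$ is rational and $M$ is given by an independence oracle.

Our first result is that the two-sided guarantee of [14] can be kept along an entire sequence.

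**Theorem 1.** *There is a $(2\Delta-1)$-sequence. If only upper bounds or only lower bounds are present, there is a $\Delta$-sequence. For each fixed $\Delta$, these sequences can be found in polynomial time.*

The one-sided bound is best possible for $\Delta=1$ and $\Delta=2$; see Remark 1. The exponent of the running time grows with $\Delta$. At the price of a constant factor in the violation, we can remove this dependence and come close to the minimum length $r$.

**Theorem 2.** *There is a polynomial time algorithm that, given an instance and a rational $0<\varepsilon\le1$, returns a $\lceil72\Delta/\varepsilon\rceil$-sequence of length at most $r^{1+\varepsilon}$.*

We know of no earlier result on this question for general matroids. For spanning trees with a uniform upper bound and no costs, violation 1 suffices by [8, Theorem 15]. For partition matroids with classes of size two and no costs, Banaszczyk's rearrangement theorem [2] gives a sequence of length $r$ with violation $O(\sqrt{\Delta\log(|V|+|E|)})$, which grows with the instance.

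Later rounding theorems for matroids include the $O(\sqrt\Delta\log|V|)$ bound of Bansal and Nagarajan [5] and the weighted version of [14] by Bérczi et al. [7]. They produce one basis. Applied to nearby points of the segment from $B$ to $B'$, they may return unrelated bases. Applied recursively to midpoints, they incur a new error at every level. We instead apply iterative relaxation to a whole path, and push it into faces of lower and lower dimension until it runs along the edges of the base polytope.

### 1.2. The Optimal Violation

For large $\Delta$ the violation can be made much smaller.

**Theorem 3.** *There is a $1100\sqrt\Delta$-sequence.*

This is optimal up to the constant, even for graphic matroids with zero costs and only upper bounds (Theorem 4). Theorem 3 is an existence result, and its proof gives no polynomial bound on the length.

The proof uses the spectral potential from the algorithm of Guo, Fang and Lu [12] for the Komlós problem, in the form explained by Bansal [3]. The potential and the estimate of its curvature are theirs, adapted here to the faces of a base polytope. They use one direction of negative curvature to move a point towards the boundary. We show that a plane of such directions lets us move a connected set to the boundary without tearing it.

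Section 2 lists applications. Theorems 1 and 2 are proved in Section 3, and Theorem 3 and the matching lower bound in Section 4.

## 2. Applications

The first two applications are the reconfiguration versions of problems treated in [14].

### 2.1. Bounded Degree Spanning Tree Union

**Corollary 1.** *Let $T$ and $T'$ be subgraphs of a graph with edge costs. Suppose that each is a union of $k$ edge-disjoint spanning trees and has degree at most $g(v)$ at every vertex $v$. In polynomial time, $T$ can be transformed into $T'$ by single edge exchanges, through such unions with degrees at most $g(v)+2$ and cost at most $\max\{c(T),c(T')\}$. With both lower and upper bounds the same holds with violation 3.*

**Proof.** Apply Theorem 1 to the union of $k$ copies of the graphic matroid. The hyperedges are the stars of the vertices, so $\Delta=2$. ∎

### 2.2. Crossing Spanning Trees and Bounded-Ones Bases

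**Corollary 2.** *Let $\lambda=\min\{\Delta,1100\sqrt\Delta\}$.*

1. *Let $C_1,\dots,C_m$ be cuts of a graph, with each edge in at most $\Delta$ of them. Any two spanning trees with at most $g_i$ edges in each $C_i$ are joined by edge exchanges through spanning trees with at most $g_i+\lambda$ edges in each $C_i$.*
2. *Let a matrix over a field have at most $\Delta$ nonzero entries per column. Any two column bases with at most $g_i$ nonzero entries in each row $i$ are joined by column exchanges through bases with at most $g_i+\lambda$ nonzero entries in each row $i$.*

**Proof.** Use the cuts, respectively the supports of the rows, as hyperedges in Theorems 1 and 3. ∎

### 2.3. Rearrangement of Sparse Vectors

**Corollary 3.** *Let $z_1,\dots,z_n\in\{0,\pm1\}^m$ have sum zero and at most $\Delta$ nonzero entries each. One can pass from $S=\emptyset$ to $S=\{1,\dots,n\}$, inserting or deleting one index at a time, so that $\|\sum_{j\in S}z_j\|_\infty\le1100\sqrt\Delta$ throughout.*

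**Proof.** Take the partition matroid with classes $\{a_j,b_j\}$, where choosing $b_j$ means $j\in S$. For each coordinate $i$ let $e_i=\{b_j:z_j(i)=1\}\cup\{a_j:z_j(i)=-1\}$ and $f(e_i)=g(e_i)=|e_i|/2$. A basis meets $e_i$ in $|e_i|/2+\sum_{j\in S}z_j(i)$ elements, so Theorem 3 applies. ∎

## 3. Bounded Degree Basis Reconfiguration

We identify bases with their characteristic vectors and write $P$ for their convex hull. For a face $F$ of $P$, let $U(F)$ be the set of coordinates that are not constant on $F$. The *width* of $F$ is $n(F)=|U(F)|$. The number $\rho(F)=\sum_{v\in U(F)}(1-x_v)$ is the same for all $x\in F$.

We use the following standard facts; see [10]. The edges of $P$ correspond to single exchanges. Every face $F$ is the base polytope of a matroid, and $\dim F$ equals $n(F)$ minus the number of components of that matroid inside $U(F)$. Each of these components has at least two elements and positive rank. Hence
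$$\dim F\ge n(F)/2\qquad\text{and}\qquad\dim F\ge\rho(F).\tag1$$
Two bases in $F$ differ by at most $n(F)/2$ exchanges, so for every hyperedge $e$,
$$\max_{x\in F}x(e)-\min_{x\in F}x(e)\le\min\{|e\cap U(F)|,\ \dim F\}.\tag2$$

Let $F(x)$ be the smallest face containing $x$, and $F(x,y)$ the smallest face containing $x$ and $y$. Then $U(F(x))$ is the set of fractional coordinates of $x$. The set $U(F(x,y))$ consists of all $v$ except those with $x_v=y_v\in\{0,1\}$. The width of a segment $[x,y]$ is the width of $F(x,y)$.

Write each degree bound as a *constraint* $d(x)\le0$, where $d(x)=x(e)-g(e)$ or $d(x)=f(e)-x(e)$. Fix an integer $\lambda\ge1$. A constraint is *active* on $F$ if $\max_Fd\ge\lambda+1$. Let
$$Q(F)=\{x\in F:\ d(x)\le0\text{ for every constraint active on }F\}.$$
Every basis in $Q(F)$ has violation at most $\lambda$, and
$$Q(F)\cap F'\subseteq Q(F')\qquad\text{for every face }F'\subseteq F.\tag3$$

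A segment $[x,y]$ is *good* if $c(x),c(y)\le\gamma$ and $x,y\in Q(F)$ for some face $F$. By (3) we may take $F=F(x,y)$. A *good path* is a polygonal path from $B$ to $B'$ made of good segments. The segment $[B,B']$ is a good path of width $2r$. If every segment of a good path lies in an edge or a vertex of $P$, then its integral nodes form a $\lambda$-sequence once consecutive repetitions are removed.

All polytopes below have polynomial time separation oracles and inequalities of polynomial size. We can therefore find optimal vertices, smallest faces and the inequalities defining a vertex in polynomial time [11].

**Proof of Theorem 1.** The case of lower bounds reduces to that of upper bounds by passing to the dual matroid with costs $-c$. Let $\lambda=\Delta$ if only upper bounds are present, and $\lambda=2\Delta-1$ otherwise. Put $\alpha=1/(2\Delta+2)$.

The first claim extends the counting arguments of [14] and [4] from the vertices of the relaxation to its edges.

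**Claim 3.1.** *Let $F$ be a face of width $n$. Every vertex of $Q(F)$ has at most $(1-\alpha)n$ fractional coordinates, and every edge of $Q(F)$ has width at most $(1-\alpha)n+2$. If $\dim F\ge2$, then every edge of $Q(F)$ lies in a proper face of $F$.*

**Proof.** Let $x$ be in the relative interior of a face of $Q(F)$ of dimension $j\in\{0,1\}$. Put $G=F(x)$ and $U=U(F)$. There are $m=\dim G-j$ constraints that are active on $F$, tight at $x$, and linearly independent on the directions of $G$. Their hyperedges $e_1,\dots,e_m$ are distinct.

Each of these constraints is nonconstant on $G$ and vanishes at a relative interior point. It is therefore at most $-1$ at some basis in $G$, and it is at least $\lambda+1$ at some basis in $F$. By (2),
$$|e_i\cap U|\ge\lambda+2\quad\text{for all }i,\qquad\text{and}\qquad m+0\ge1\ \Longrightarrow\ \dim F\ge\lambda+2.\tag4$$

*Both kinds of bounds.* Counting incidences with (4) gives
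$$m(2\Delta+1)\le\Delta n.\tag5$$
By (1), $n(G)\le2m+2j\le(1-\alpha)n+2j$.

Suppose that $j=1$, $G=F$ and $\dim F\ge2$. Then $\dim F=m+1$ and $n\le2(m+1)$, so (5) gives $m\le2\Delta$. On the other hand, (4) gives $m\ge2\Delta$. Thus (5) is an equality, and every element of $U$ lies in exactly $\Delta$ of the $e_i$. Then $\sum_ix(e_i)$ is constant on $F$, contrary to linear independence.

*Upper bounds only.* Each of the $m$ constraints is tight at $x$ and active on $F$, so $\sum_{v\in e_i\cap U}(1-x_v)\ge\Delta+1$. Summing over $i$ and writing $\rho=\rho(F)$, we get
$$m(\Delta+1)\le\Delta\rho,\qquad\text{that is,}\qquad m\le(1-2\alpha)\rho.\tag6$$
If $\rho\le n/2$, then $n(G)\le2m+2j\le(1-\alpha)n+2j$. If $\rho>n/2$, then by (1) the number of zero coordinates of $x$ in $U$ is
$$\rho-\rho(G)\ge\rho-m-j\ge\alpha n-j,$$
and the same bound on $n(G)$ follows.

Suppose that $j=1$, $G=F$ and $\dim F\ge2$. Then $\rho\le m+1$, so (6) gives $m\le\Delta$. This contradicts (4), which gives $m+1\ge\Delta+2$. ∎

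For $x\in Q(F)$, let $x^F$ be a minimum cost vertex of $Q(F)\cap F(x)$. This set is a face of $Q(F)$, so $x^F$ is a vertex of $Q(F)$. If $c(x)\le\gamma$, then $[x,x^F]$ is a good segment inside $F(x)$. We modify a good path as in Figure 1.

> 1. For each inner node $x$, let $F$ and $F'$ be the smallest faces containing the segments before and after $x$. Put $G=F(x)$, $u=x^F$ and $w=x^{F'}$. Replace $x$ by the four nodes $u,u^G,w^G,w$.
> 2. Call the segments $[u,u^G]$ and $[w^G,w]$ *short*. Every other segment joins two vertices of some $Q(F'')$, where $F''$ is the face of an old segment or one of the faces $G$. If $\dim F''\ge2$, replace this segment by a path along edges of $Q(F'')$ on which the cost is at most $\gamma$.
>
> **Figure 1.** One round of relaxation of a good path.

In Step 1 we have $u,w\in Q(G)$ by (3), so $u^G$ and $w^G$ are defined. The paths in Step 2 exist because every vertex of a polytope is joined to a fixed optimal vertex by edges along which the cost does not increase. The new path is good.

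A short segment lies in $F(u)$ or $F(w)$. By Claim 3.1, this face is a point or a proper face of $F$ or $F'$, respectively. The edges inserted in Step 2 also lie in proper faces. So if the largest dimension of the face of a segment is at least 2, one round decreases it. This proves the existence statements.

To obtain an algorithm we must avoid following long edge paths in Step 2. We first show how to search along such a path.

**Claim 3.2.** *Let the vertices of $Q(F)$ be coloured red and blue by a polynomial time rule. Given a red and a blue vertex of cost at most $\gamma$, we can find in polynomial time an adjacent pair with the same properties.*

**Proof.** Let $R$ be the smallest face of $Q(F)$ containing the given pair. If $\dim R=1$, we are done. Otherwise it suffices to find a suitable pair in a proper face of $R$, and to repeat.

Perturb $c$ to a linear function $c_1$ that takes distinct values on the vertices and preserves the strict inequalities between their costs. Let $o$ minimize $c_1$ over $R$. One of the given vertices, say $u$, has a different colour from $o$. Choose a linear function $c_0$ whose unique minimizer over $R$ is $u$. Since $\dim R\ge2$, a small perturbation makes $c_0$ and $c_1$ linearly independent on the directions of $R$.

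For $0\le t\le1$, let $p(t)$ be the vertex minimizing $c_t=(1-t)c_0+tc_1$ over $R$, with ties broken by $c_1$. Then $p(0)=u$ and $p(1)=o$. Comparing $p(t)$ with $u$ gives $c_1(p(t))\le c_1(u)$, so $c(p(t))\le\gamma$.

The values of $t$ with more than one minimizer are rationals of polynomial size. Binary search thus finds $t<t'$ such that $p(t)$ and $p(t')$ have different colours and $[t,t']$ contains exactly one such value $t^*$. Both vertices minimize $c_{t^*}$, which is not constant on $R$. ∎

Put $\beta=\alpha^2/4$.

**Claim 3.3.** *Let $F$ have width $n\ge4/\alpha$, and let $u,w$ be vertices of $Q(F)$ of cost at most $\gamma$. In polynomial time we can join $u$ to $w$ by at most $8/\alpha$ good segments in $F$, each of width at most $(1-\beta)n$.*

**Proof.** For a vertex $x$ of $Q(F)$, let
$$Z(x)=\{(v,x_v):v\in U(F),\ x_v\in\{0,1\}\}.$$
The width of $[x,y]$ is $n-|Z(x)\cap Z(y)|$. Call $x$ and $y$ *close* if $|Z(x)\cap Z(y)|\ge\beta n$. By Claim 3.1, we have $|Z(x)|\ge\alpha n$, and adjacent vertices are close because $\alpha n-2\ge\beta n$.

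There cannot be $t=4/\alpha$ vertices of which no two are close. Their sets $Z(x)$ would cover at least $t\alpha n-\binom t2\beta n>2n$ elements of $U(F)\times\{0,1\}$.

Start with the list $\mathcal L=\{u\}$. Colour a vertex red if it is close to a member of $\mathcal L$, and blue otherwise. While $w$ is blue, use Claim 3.2 to find a red vertex $x$ adjacent to a blue vertex $y$, and add $y$ to $\mathcal L$. The new member is joined through $x$ to an earlier member by two segments of the required kind. No two members are close, so $w$ becomes red while $|\mathcal L|<4/\alpha$. Tracing back from $w$ gives the path. ∎

While the path has a segment of width at least $4/\alpha$, we run Figure 1 with a modified Step 2. We use Claim 3.3 if $n(F'')\ge4/\alpha$, and leave the segment unchanged otherwise. Such a round multiplies the number of segments by at most $18/\alpha$. It also multiplies the maximum width by at most $1-\beta$, or brings it below $4/\alpha$. After $O(\beta^{-1}\log(2r))$ rounds we have $(2r)^{O(\Delta^2\log(2\Delta))}$ segments, all of width less than $4/\alpha=8\Delta+8$.

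Now at most $8\Delta+8$ unmodified rounds finish the construction. In these rounds each $Q(F'')$ is described by $0,\pm1$ normals in fewer than $8\Delta+8$ variables, so its number of vertices is bounded in terms of $\Delta$. Every node ever created is a vertex of some $Q(F)$ and has polynomial size. The running time is therefore polynomial for fixed $\Delta$. ∎

With more room in the violation, each segment can be split into just two pieces of about half the width.

**Proof of Theorem 2.** Let $\lambda=\lceil72\Delta/\varepsilon\rceil$ and $\theta=\Delta/\lambda\le\varepsilon/72$. If $Q(F)\ne\emptyset$, then by (2) every hyperedge with a constraint active on $F$ has more than $\lambda$ elements in $U(F)$. There are at most $\theta n(F)$ such hyperedges, and none if $n(F)\le\lambda$.

We also use the following consequence of (1). If a face of $P$ is cut by bounds on $m$ hyperedges and by $j$ further equations, then every vertex of the resulting polytope has at most $2(m+j)$ fractional coordinates.

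Consider a good path whose segments have faces $F_1,F_2,\dots$ of width at most $n$, where $n>\lambda$. A round consists of two steps.

(a) Replace the node between the segments $i$ and $i+1$ by a minimum cost vertex of $Q(F_i)\cap Q(F_{i+1})$, for all $i$ simultaneously. The path stays good, segment $i$ stays in $F_i$, and every node has at most $4\theta n$ fractional coordinates.

(b) For each new segment $[x,y]$, let $S=\{v:\{x_v,y_v\}=\{0,1\}\}$. Insert as a new node a minimum cost vertex $z$ of
$$\Big\{z\in Q(F(x,y)):\ \sum_{v\in S}|z_v-x_v|=|S|/2\Big\}.$$

The equation in (b) is linear on the unit cube, and $(x+y)/2$ is feasible. Hence $c(z)\le\gamma$ and both new segments are good. The point $z$ has at most $2\theta n+2\le4\theta n$ fractional coordinates.

A coordinate counted in the width of $[x,z]$ is either fractional in one of $x,y,z$, or belongs to $S$ and satisfies $|z_v-x_v|=1$. So this width is at most $\kappa n$, where $\kappa=\frac12+12\theta\le\frac23$. The same holds for $[z,y]$.

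Start with $[B,B']$, and stop after the first $k\ge0$ rounds with $2r\kappa^k\le\lambda$. Since $\lambda\ge72$, we have $k\le\log_{3/2}r$. There are now $2^k$ segments and no constraint is active on their faces. Thus every basis in these faces has violation at most $\lambda$. One more application of (a) makes all nodes bases, and consecutive bases $A,A'$ satisfy $|A\setminus A'|\le r\kappa^k$.

We join $A$ to $A'$ as in [13]. If $A\ne A'$, the symmetric exchange theorem [9] gives $u\in A\setminus A'$ and $v\in A'\setminus A$ such that $A-u+v$ and $A'-v+u$ are bases. Both lie in $F(A,A')$, since their midpoint is that of $A$ and $A'$. One of the two exchanges does not increase the cost. Perform it and repeat. The total number of exchanges is at most
$$2^kr\kappa^k=r(1+24\theta)^k\le r\exp\Big(\frac{\varepsilon\ln r}{3\ln(3/2)}\Big)\le r^{1+\varepsilon}.$$
We solve $O(2^k)=O(r^2)$ linear programs of polynomial encoding size, so the algorithm runs in polynomial time. ∎

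**Remark 1.** The one-sided bound in Theorem 1 cannot be lowered to the value $\Delta-1$ that holds for a single basis. Take a partition matroid with classes $\{a_j,b_j\}$, and let $B=\{a_j\}$ and $B'=\{b_j\}$.

For $\Delta=1$, use two classes and the hyperedges $\{a_1,b_2\}$ and $\{a_2,b_1\}$ with upper bound 1. Either first exchange violates a bound.

For $\Delta=2$, use five classes. Let every $a_j$ have cost 0, let $b_1,b_2,b_3$ have cost $-2$, and let $b_4,b_5$ have cost 3. Then $\gamma=0$. Put upper bound 2 on
$$\{b_1,b_2,a_3,a_4\},\qquad\{b_1,b_3,a_2,a_4\},\qquad\{b_2,b_3,a_1,a_5\}.$$
Consider the first basis of a sequence that contains two of $b_1,b_2,b_3$. Its predecessor contains only one of them and has cost at most 0, so the predecessor contains $a_4$ and $a_5$. The basis therefore contains an entire hyperedge, which is a violation of 2.

## 4. The Optimal Violation

**Proof of Theorem 3.** Let $\lambda=1100\sqrt\Delta$ and $\eta=1/(100|V|)$. We replace the polytopes $Q(F)$ by sets $X(F)$ that need not be convex. We then show that connections inside $X(F)$ can be moved to the relative boundary $\partial F$.

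Fix a face $F$, and put $U=U(F)$ and $s_e=|e\cap U|$. A hyperedge $e$ and its constraints are called *small* if $s_e\le100$, *medium* if $100<s_e\le100\Delta$, and *large* otherwise. Let $K(F)$ be the polytope of all $x\in F$ such that $c(x)\le\gamma$ and

- $d(x)\le0$ for every large constraint $d$;
- $d(x)\le\lambda-50\sqrt{s_e}$ for every medium constraint $d$, where $e$ is its hyperedge;
- $\max_Fd\le\lambda$ for every small constraint $d$.

The last condition depends only on $F$. If it fails, then $K(F)$ is empty.

We now define the potential, following [12, 3]. For $S\subseteq V$ let $q_S(x)=\sum_{v\in S}x_v(1-x_v)$. On $F$ we have $0\le q_e\le s_e/4$. For a medium constraint $d$ on $e$, put
$$y_d=\frac{\lambda-d(x)}{10\sqrt{s_e}},\qquad w_d=\frac{100}{s_e^2}\exp\Big(5-y_d+\frac{q_e(x)}{s_e}\Big).$$
Thus $y_d\ge5$ on $K(F)$. Let $\chi_e\in\mathbb R^U$ be the characteristic vector of $e\cap U$, and let $J$ be the all-ones matrix. Define
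$$W=\sum_{d\text{ medium}}w_d\,\chi_e\chi_e^T,\qquad A_F(x)=W+\frac1{100\Delta}\sum_{e\text{ large}}\operatorname{diag}(\chi_e)+\eta J.$$
Let $\mu_F(x)$ be the largest eigenvalue of $A_F(x)$, with $\mu_F=0$ if $U$ is empty. The entries of $A_F$ are positive, so this eigenvalue is simple and depends smoothly on $x$. Finally let
$$\Phi_F(x)=\mu_F(x)+\eta q_V(x),\qquad X(F)=\{x\in K(F):\Phi_F(x)<1\}.$$
The set $X(F)$ is relatively open in a polytope. Hence it is locally connected and its components are path connected.

**Claim 4.1.** *The segment $[B,B']$ lies in $X(P)$, and $X(F)\cap F'\subseteq X(F')$ for all faces $F'\subseteq F$.*

**Proof.** Suppose that $e$ is medium and that $x\in F$ satisfies the original bounds on $e$. Put $t=\sqrt{100\Delta/s_e}\ge1$. Each constraint on $e$ has $y_d\ge11t$. Since $\chi_e\chi_e^T\preceq s_e\operatorname{diag}(\chi_e)$, the total contribution of $e$ to $W$ is at most
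$$\frac{200\,t^2\exp(5.25-11t)}{100\Delta}\operatorname{diag}(\chi_e)\preceq\frac1{100\Delta}\operatorname{diag}(\chi_e)\tag7$$
in the semidefinite order.

On $[B,B']$ all constraints satisfy $d\le0$. We have $\lambda-50\sqrt{s_e}\ge0$ for medium hyperedges, and a small constraint varies by at most 100 on its face. So $[B,B']\subseteq K(P)$. By (7), $\Phi_P\le\frac1{100}+\frac1{100}+\frac1{400}<1$ on this segment.

Now let $x\in X(F)\cap F'$. On passing from $F$ to $F'$ the numbers $s_e$ do not increase, so the bounds on large and medium constraints can only be relaxed. A constraint that becomes small has $d(x)\le\lambda-500$ and varies by at most 100 on $F'$. Thus $x\in K(F')$.

Consider a constraint that is medium for both faces. Regard $w_d$ as a function of $s=s_e$, with $d(x)$ and $q_e(x)$ fixed. Between the two values of $s$ we have $y_d\ge5$ and $q_e(x)\le s/4$, so
$$s\,\frac{\partial\log w_d}{\partial s}=-2+\frac{y_d}2-\frac{q_e(x)}s>0.$$
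Hence its weight does not increase on passing to $F'$.

Let $A^\circ$ be defined like $A_{F'}(x)$, except that every hyperedge that is large for $F$ contributes its diagonal term. By (7), $A_{F'}(x)\preceq A^\circ$. The matrix $A^\circ$ is nonnegative and is entrywise at most the principal submatrix of $A_F(x)$ on $U(F')$. It follows that $\mu_{F'}(x)\le\mu_F(x)$, and so $x\in X(F')$. ∎

The next claim is the curvature estimate of [12, 3], with (1) supplying the required dimension.

**Claim 4.2.** *Let $n=n(F)>100$ and $z\in X(F)$. There is a subspace $L$ of the directions of $F$, of dimension at least 3, along which the cost and all medium and large constraints that are tight in $K(F)$ at $z$ are constant. If $\Phi_F(z)\ge1/2$, we can also require that the derivative of $\Phi_F$ at $z$ vanishes on $L$ and that its Hessian is negative definite on $L$.*

**Proof.** We count linear conditions on a direction $h$. Write $A=A_F(z)$ and $\mu=\mu_F(z)<1$. There are at most $n/100$ large hyperedges. Since $W\preceq A$,
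$$\sum_{d\text{ medium}}w_ds_e^2=\mathbf 1^TW\mathbf 1\le\mu n<n.\tag8$$
A tight medium constraint has $y_d=5$ and contributes at least 100 to this sum. So the first requirement amounts to at most $n/50+1$ conditions.

Suppose that $\Phi_F(z)\ge1/2$, so that $\mu\ge0.49$. Let $\mu=\mu_1>\mu_2\ge\dots$ be the eigenvalues of $A$, with orthonormal eigenvectors $p=p_1,p_2,\dots$. Primes denote derivatives in the direction $h$. The perturbation formulas for a simple eigenvalue are
$$\mu'=p^TA'p,\qquad\mu''=p^TA''p+2\sum_{l\ge2}\frac{(p_l^TA'p)^2}{\mu-\mu_l}.$$

By (8) and $s_e>100$, we have $\operatorname{tr}W\le n/100$, and hence $\operatorname{tr}A\le3n/100$. As $A$ is positive semidefinite, at most $n/8$ eigenvalues are at least $\mu/2$. For each of them impose the linear condition $p_l^TA'p=0$. Then $\mu'=0$ and
$$\mu''\le p^TA''p+\frac4\mu\|A'p\|^2.$$

Put $u_d=\log w_d$ and $\omega_d=w_d(\chi_e^Tp)^2$. Then $p^TA''p=\sum_d\omega_d\big((u_d')^2+u_d''\big)$. Let $C$ be the matrix with columns $\sqrt{w_d}\,\chi_e$, and let $\xi_d=\sqrt{w_d}\,u_d'\,\chi_e^Tp$. We have $A'p=C\xi$ and $CC^T=W\preceq\mu I$, so $\|A'p\|^2\le\mu\sum_d\omega_d(u_d')^2$. Since $u_d''=-(2/s_e)\sum_{v\in e}h_v^2$, we obtain
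$$\mu''\le5h^TSh-2h^TDh,$$
where, with gradients taken in the coordinates $U$,
$$S=\sum_d\omega_d\nabla u_d\nabla u_d^T,\qquad D=\sum_d\frac{\omega_d}{s_e}\operatorname{diag}(\chi_e).$$

The vector $\nabla u_d$ is supported on $e\cap U$, and its entries have absolute value at most $1/(10\sqrt{s_e})+1/s_e\le1/(5\sqrt{s_e})$. Thus $S_{vv}\le D_{vv}/25$. Discard the coordinates with $D_{vv}=0$, on which both forms vanish. The positive semidefinite matrix $D^{-1/2}SD^{-1/2}$ has trace at most $n/25$, so at most $n/10$ of its eigenvalues exceed $2/5$. Requiring $D^{1/2}h$ to be orthogonal to their eigenvectors gives $\mu''\le0$.

Finally impose $q_V'=0$. Then $\Phi_F'=0$ and $\Phi_F''\le-2\eta\|h\|^2$. We have used at most $(\frac1{50}+\frac18+\frac1{10})n+2$ conditions. By (1), the remaining dimension is at least $0.255n-2\ge3$. ∎

The following claim is the main step. It is an elementary counterpart of the principle, used for instance in [1], that critical points of index at least two do not join components of a sublevel set.

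**Claim 4.3.** *Let $\dim F\ge2$. If $x,y\in\partial F$ lie in the same component of $X(F)$, then they lie in the same component of $X(F)\cap\partial F$.*

**Proof.** Write $\Phi=\Phi_F$. If $n(F)\le100$, then all hyperedges are small and $\Phi<1$ on $F$. Being nonempty, $X(F)$ equals $\{z\in F:c(z)\le\gamma\}$. Join each of $x,y$ by a segment to a cheapest vertex of a facet containing it. From there, follow edges of nonincreasing cost to a fixed cheapest vertex of $F$. These paths lie in $X(F)\cap\partial F$.

Now let $n(F)>100$. Let $\psi$ be the product of the slacks of the facet inequalities of $F$. On $F$ it vanishes exactly on $\partial F$, and $\log\psi$ is strictly concave on the relative interior. Take a path from $x$ to $y$ in $X(F)$, and choose $t\in[1/2,1)$ with $\Phi\le t$ along it. Consider the nested compact sets
$$Y(a)=\{z\in K(F):\ \Phi(z)\le t,\ \psi(z)\le a\},\qquad a\ge0.$$
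If two points share a component in each of a decreasing sequence of compact sets, they share a component of the intersection. So there is a least $a$ such that $x$ and $y$ lie in the same component of $Y(a)$. If $a=0$, we are done. Suppose that $a>0$, and let $T=\{z\in Y(a):\psi(z)=a\}$.

*A local construction.* Fix $z\in T$. By Claim 4.2, the subspace $L$ at $z$ contains a plane $L_z$ on which the derivative of $\psi$ at $z$ vanishes. Choose $\tau>0$ such that the closed ball of radius $2\tau$ about $z$, taken in the affine hull of $F$, has the following properties:

- it lies in the relative interior of $F$;
- it satisfies all inequalities of $K(F)$ that are not tight at $z$;
- if $\Phi(z)<t$, then $\Phi<t$ on the ball;
- if $\Phi(z)=t$, then the Hessian of $\Phi$ is negative definite on $L_z$ at every point of the ball.

The circle $C_z=\{z+h:h\in L_z,\ \|h\|=\tau\}$ lies in $K(F)$. On it we have $\psi<a$ and $\Phi<t$, by these properties and strict concavity. Hence there are $a_z<a$ and $0<\tau'<\tau$ such that $\psi\le a_z$ and $\Phi\le t$ within distance $\tau'$ of $C_z$. Let $N_z$ be the open ball of radius $\tau'$ about $z$.

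Take any $z'\in N_z\cap Y(a)$. As $L_z$ is a plane, it contains a vector $h$ of length $\tau$ along which the derivatives of both $\Phi$ and $\psi$ at $z'$ are nonpositive. The segment from $z'$ to $z'+h$ stays in $K(F)$ and satisfies $\Phi\le t$, and $\psi$ strictly decreases along it. The segment from $z'+h$ to $z+h$ lies in $K(F)$ by convexity and stays within $\tau'$ of $C_z$. Therefore:

(i) $z'$ is joined to $C_z$ by a path in $Y(\max\{\psi(z'),a_z\})$;

(ii) $z'$ is a limit of points of $Y(a)$ with $\psi<a$.

*Lowering the level.* Cover the compact set $T$ by finitely many of the balls, say $N_1,\dots,N_k$. Let $C_i$ and $a_i$ be the corresponding circles and levels. Choose $a'$ with $0<a'<a$, so close to $a$ that:

- $a'\ge a_i$ for every $i$;
- every point of $Y(a)$ outside $\bigcup_iN_i$ has $\psi<a'$;
- every nonempty set $N_i\cap N_j\cap Y(a)$ meets $Y(a')$.

The second condition can be met by compactness, and the third by (ii).

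By the minimality of $a$, the points $x$ and $y$ lie in different components of the compact set $Y(a')$. So there is a continuous function $\ell:Y(a')\to\{0,1\}$ with $\ell(x)\ne\ell(y)$. It is constant on each circle $C_i$, and by (i) it takes this same value $\ell_i$ on $N_i\cap Y(a')$. By the third condition, $\ell_i=\ell_j$ whenever $N_i$ and $N_j$ meet in $Y(a)$.

The function equal to $\ell$ on $Y(a)\cap\{\psi<a'\}$ and to $\ell_i$ on $Y(a)\cap N_i$ is thus well defined and continuous on all of $Y(a)$. It separates $x$ from $y$, which is a contradiction. ∎

Call a basis *reachable* if it can be reached from $B$ by exchanges through bases of violation at most $\lambda$ and cost at most $\gamma$. By induction on dimension we define continuous functions $\ell_F:X(F)\to\{0,1\}$ such that $\ell_F=\ell_{F'}$ on $X(F)\cap F'$ for all $F'\subseteq F$.

If $F$ is a single basis and $X(F)\ne\emptyset$, then this basis has violation at most $\lambda$ and cost at most $\gamma$. Give it the value 1 if it is reachable, and 0 otherwise.

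Let $\dim F\ge1$. By Claim 4.1 and induction, the functions of the proper faces are defined on the finitely many relatively closed pieces of $X(F)\cap\partial F$, and they agree on overlaps. They therefore form a continuous function on $X(F)\cap\partial F$. This function has equal values at any two points in the same component of $X(F)$. For $\dim F\ge2$ this is Claim 4.3. For an edge it holds because the two ends differ by one exchange, so both or neither are reachable. Extend the function as a constant to each component of $X(F)$, arbitrarily on components that miss $\partial F$. The extension is continuous because $X(F)$ is locally connected.

By Claim 4.1, the segment $[B,B']$ lies in $X(P)$. Hence $\ell_P(B')=\ell_P(B)=1$, and $B'$ is reachable. ∎

### 4.1. A Lower Bound on the Violation

The lower bound adapts the standard Hadamard example from discrepancy theory.

**Theorem 4.** *For every $\Delta\ge1$ there is an instance with a graphic matroid, zero costs, only upper bounds and maximum degree at most $\Delta$, in which no $\sqrt{\Delta/8}$-sequence exists.*

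**Proof.** Let $k\ge2$ be the power of two with $k-1\le\Delta<2k-1$. Let $R$ be a $k\times k$ Hadamard matrix whose first row consists of ones. Take the graphic matroid of a path with $k$ doubled edges $\{a_j,b_j\}$, and let $B=\{a_j\}$ and $B'=\{b_j\}$. For $2\le i\le k$ and $\sigma=\pm1$, put upper bound $k/2$ on
$$e_{i,\sigma}=\{b_j:R_{ij}=\sigma\}\cup\{a_j:R_{ij}=-\sigma\}.$$
Every element lies in $k-1$ hyperedges.

Encode a basis by $z\in\{0,1\}^k$, where $z_j=1$ if it contains $b_j$. The basis meets $e_{i,\sigma}$ in $k/2+\sigma(Rz)_i$ elements, so $B$ and $B'$ satisfy the bounds. Every exchange sequence between them contains a basis with exactly $k/2$ ones in $z$. For this basis,
$$\sum_{i\ge2}(Rz)_i^2=k\|z\|^2-(Rz)_1^2=k^2/4.$$
So some bound is violated by more than $\sqrt k/2>\sqrt{\Delta/8}$. ∎

## 5. Concluding Remarks

The relation between violation and length remains open. We do not know whether violation $O(\sqrt\Delta)$ is always possible with polynomially many exchanges, or whether the sequences of Theorem 1 can be found in time polynomial in $\Delta$ as well. Our sequences may remove and reinsert an element several times. Obtaining length exactly $r$ with a violation depending only on $\Delta$ would remove the deletions from Corollary 3, with a possibly larger bound, and so would give a Steinitz lemma for sparse vectors.
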